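# Lower Bounds for Conformalized Beta Regression under Shape Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta and logit-normal regression are the usual working models for a response in $(0,1)$. When either is correct, conformal prediction with quantile residuals is asymptotically conditionally valid under regularity conditions. We ask what remains when the quantile residual is independent of the covariate but has an unknown law. With a binary covariate and finite residual variance, the logit-normal procedure keeps its guarantee. The beta procedure loses it under arbitrarily small distortions.

We then prove a lower bound for all prediction intervals. Suppose that both mean and precision depend on the binary covariate, and that $m\ge2$ responses are observed at the value of interest. An interval with conditional coverage $1-\alpha$ under all distortions has worst-case expected width at least $1-e\alpha(m+1)$ on exact beta data. This holds as the target law shrinks to a point, and for any number of responses at the other covariate value. In the worst case those other responses lie near the boundary. We determine the minimax width up to an error exponentially small in $m$. For logit-normal regression it is zero once there are $3/\alpha$ other responses.

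Finally, for continuously distributed scores computed within the levels of a categorical covariate, we characterize the smooth families without a fixed quantile for which pooled calibration can help. The beta family is not among them, even with known precision.

**Keywords:** Beta regression, Conditional validity, Conformal prediction, Logit-normal, Minimax lower bound

## 1. Introduction

Rates and proportions are commonly modelled by beta regression (Ferrari and Cribari-Neto, 2004) or by a normal model on the logit scale. Wu, Leisen, and Rubio (2026) place both in one conformal framework. They recommend the absolute quantile residual of Dunn and Smyth (1996) as the non-conformity score, which connects normalized conformal prediction with the distributional method of Chernozhukov et al. (2021). They prove marginal validity under exchangeability, and asymptotic conditional validity under conditions that allow for misspecification. Their key Condition C3 asks that, near its $(1-\alpha)$-quantile, the law of the limiting score not depend on the covariates. They observe that it is automatic for a correct model and restrictive otherwise.

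How far can this guarantee be extended? A natural first step is *shape misspecification*: at the true regression parameter the quantile residual is independent of the covariates, but it need not be normal. Every conditional distribution function is then distorted by the same unknown map. This is the error that global recalibration is designed to correct (Kuleshov et al., 2018). Since all observations carry information about the distortion, one might expect a pooled threshold to remove it.

Earlier work gives sufficient conditions for pooling. David and Johnson (1948) showed that the fitted probability integral transform has a parameter-free law in location–scale families. Dewolf et al. (2025) derived conditional validity from pivotal scores, with normalized residuals as the main example, and Laplante (2026) builds such scores from their conditional distribution. Dobriban and Yu (2023) use standardization within groups for hierarchical data.

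The known obstructions are of two kinds. Vovk (2012), Lei and Wasserman (2014), and Barber et al. (2021) require validity when the conditional laws are unrelated. Aldirawi and Guo (2026) bound rules that use only a group's own observations, and note that this leaves pooling open. Neither kind applies when the conditional laws share one distortion, and neither distinguishes between working models.

We show that the working model matters. Our results move from one algorithm to all intervals, and then to general families.

1. For a binary covariate and any two distinct beta laws, some arbitrarily small smooth distortion destroys the conditional validity of the quantile-residual procedure (Proposition 1).
2. For a binary covariate and variable precision, every interval that is valid under all distortions needs about $1/(e\alpha)$ responses *at the covariate value of interest* before its worst-case width can vanish. Two responses suffice for logit-normal regression, given $3/\alpha$ at the other value (Propositions 2 and 3).
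3. For scores computed within the levels of a categorical covariate, validity under all distortions forces the limiting threshold to be a distribution-free constant. Under mild regularity conditions, the only exceptions are transformed location–scale families and a periodic class (Proposition 4).

Section 2 describes the models and Section 3 the procedures. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Regression Models with a Misspecified Shape

Let $\{F_\theta:\theta\in\Theta\}$ be a family of cumulative distribution functions (CDFs) on $(0,1)$, with positive densities $f_\theta$ and quantile functions $Q_\theta$. Let $\mathcal H$ be the set of CDFs on $(0,1)$ with a positive density. We consider independent responses with

$$
\Pr(Y\le y\mid X=x)=H\{F_{\theta_x}(y)\},\qquad H\in\mathcal H. \tag{1}
$$

Equivalently, $Y=Q_{\theta_X}(U)$, where $U\sim H$ is independent of $X$. The working model is correct when $H=\mathrm{id}$. The covariate is categorical throughout, and its levels are called *cells*.

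### 2.1 Beta Regression

Write $F_{a,b}$ for the beta CDF with shape parameters $\theta=(a,b)$, mean $\mu=a/(a+b)$, and precision $\phi=a+b$. Let $B$ denote the beta function. For $x\in\{0,1\}$, the model with $\operatorname{logit}\mu$ and $\log\phi$ linear in $x$ leaves $\theta_0$ and $\theta_1$ unrestricted. We call it the *variable-precision* model. The *constant-precision* model imposes $a_0+b_0=a_1+b_1$. These are models M4 and M3 of Wu et al. (2026).

### 2.2 Logit-Normal Regression

Here $\operatorname{logit}Y$ is normal with mean $\operatorname{logit}\mu$ and variance $1/\phi$, and both parameters may depend on the cell. In both families, $F_\theta$ concentrates at $\mu$ as $\phi\to\infty$.

### 2.3 Location–Scale and Periodic Families

Whatever $H$ is, the map $Q_{\theta'}\circ F_\theta$ carries the law of a cell with parameter $\theta$ to the law of a cell with parameter $\theta'$. Let $\mathcal G$ be the group generated by these maps.

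- The family is *location–scale* if there is an increasing smooth diffeomorphism $T:(0,1)\to\mathbb R$ such that $T\circ\gamma\circ T^{-1}$ is affine for all $\gamma\in\mathcal G$. Equivalently, $F_\theta(y)=G[\{T(y)-\nu_\theta\}/s_\theta]$ for a fixed CDF $G$. The logit-normal family is an example.
- The family is *periodic* if every $\gamma\in\mathcal G$ commutes with a single increasing homeomorphism $R$ of $(0,1)$ that satisfies $R(y)>y$ for all $y$. In this case, two members of the family that meet once meet infinitely often.

## 3. Prediction Procedures

Fix $\alpha\in(0,1)$, and write $|C|$ for the Lebesgue measure of $C$. Conditional coverage is conditional on the covariate and averaged over the observed responses.

### 3.1 Conformal Prediction with Quantile Residuals

The procedure of Wu et al. (2026) fits the working model by maximum likelihood and uses the score

$$
r^Q=\big|\Phi^{-1}\{F_{\widehat\theta_x}(y)\}\big|
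$$

with one threshold for all cells. We consider split conformal prediction with both folds growing, and the exact full conformal set.

### 3.2 Arbitrary Prediction Intervals

Suppose that $n$ responses are observed in cell 0 and $m$ in cell 1, and that the new response belongs to cell 1. An interval $C$ may be any measurable, possibly randomized, function of all $n+m$ responses. We call it *shape-robust* if

$$
\Pr(Y_{\rm new}\in C)\ge1-\alpha\qquad\text{for all }\theta_0,\theta_1\in\Theta\text{ and }H\in\mathcal H .
$$

We measure width only under the correct model, as the target law concentrates:

$$
w(C)=\sup_{\mu\in(0,1)}\ \limsup_{\phi\to\infty}\ \sup_{\theta_0\in\Theta}\ \mathbb E\,|C| .
$$

In this expectation $H=\mathrm{id}$ and cell 1 has parameters $(\mu,\phi)$. The oracle equal-tailed interval has $w=0$. Let $\Lambda$ be the infimum of $w(C)$ over shape-robust intervals.

### 3.3 Local Non-Conformity Measures

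Suppose instead that there are $J$ calibration cells and one test cell. Each has $m$ training responses $D$, one further response $Y$, and an independent uniform variable $\xi$ for randomization.

A *local score* is a real measurable function $S(y,D,\xi)$ whose law is continuous when its arguments are independent and uniform. For $m\ge2$, an example is the quantile residual with both parameters fitted within each cell. Let $\widehat q_J$ be the $\lceil(1-\alpha)(J+1)\rceil$-th smallest calibration score, or $+\infty$ if this rank exceeds $J$. The split conformal set is

$$
C_J=\{y:S(y,D_{\rm new},\xi_{\rm new})\le\widehat q_J\}.
$$

Let all calibration cells have parameter $\theta$ and the test cell have parameter $\theta'$. We call $S$ *shape-robust* if

$$
\liminf_{J\to\infty}\Pr(Y_{\rm new}\in C_J)\ge1-\alpha\qquad\text{for all }\theta,\theta'\in\Theta\text{ and }H\in\mathcal H .
$$

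This is weaker than asking for validity under all configurations of cell parameters.

## 4. Theoretical Limits

We begin with the quantile-residual procedure in large samples.

**Proposition 1 (Loss of conditional validity).** *Let the observations be i.i.d. from (1) with the beta family, where $X\in\{0,1\}$ and $\pi_j=\Pr(X=j)>0$. Consider either procedure of Section 3.1, and let $\varepsilon\in(0,1)$.*

*(i) Take the constant-precision or the variable-precision model, and any $\theta_0\ne\theta_1$ that it allows. There is an $H$ with smooth density $h$, $\sup|h-1|<\varepsilon$, for which the limiting conditional coverage in one cell is less than $1-\alpha$.*

*(ii) Take the variable-precision model and $\pi_1<\alpha$. There are $\theta_0,\theta_1$ and an $H$ within total variation distance $\varepsilon$ of the uniform law for which the limiting conditional coverage in cell 1 is less than $\varepsilon$.*

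Condition C3 therefore fails in these examples, although the score at the true parameter is exactly pivotal. For the logit-normal model, put $Z=\Phi^{-1}(U)$. If $Z$ has finite variance, the limiting score is $|Z-\mathbb EZ|/\operatorname{sd}(Z)$ in both cells, so Condition C3 holds.

When both cells are large, one can calibrate them separately. The next two results concern a small cell and apply to every method. Define

$$
\beta_m=\max_{0\le p\le1}p^m(1-p)=\frac{m^m}{(m+1)^{m+1}},\qquad
\beta_m^*=\max_{0\le p\le1}\{p^m(1-p)+p(1-p)^m\}.
$$

Then $em<1/\beta_m<e(m+1)$. Restricting the second maximum to $p\ge1/2$ shows that $0\le\beta_m^*-\beta_m\le2^{-m-1}$.

**Proposition 2 (Finite-sample lower bound).** *Let $m\ge2$ and $n\ge0$, and let $C$ be a shape-robust interval for variable-precision beta regression. Suppose that the model is correct, with $\theta_0=(a,1)$ for some $a\in(0,1]$ and with $\theta_1$ arbitrary. Then, for every $\ell\ge1$,*

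$$
\Pr\Big(C\supseteq\big[Q_{\theta_1}(1/2),\,Q_{\theta_1}(1-e^{-\ell})\big]\Big)\ \ge\ 1-\frac{\alpha}{\beta_m}\,(2\ell)^{a(m+1)} .
$$

The bound does not involve $n$, and it depends very weakly on $\ell$. For example, take $\alpha=0.01$, $m=5$, and $a=0.01$, so that cell 0 has a mean of about one percent. With probability above $3/4$, the interval must extend from the median of the target law to its $(1-e^{-1000})$-quantile.

**Proposition 3 (Minimax width).** *Let $m\ge2$ in the setting of Section 3.2.*

*(i) For variable-precision beta regression and every $n\ge0$,*

$$
\Big(1-\frac{\alpha}{\beta_m}\Big)_+\ \le\ \Lambda\ \le\ \Big(1-\frac{\alpha}{\beta^*_m}\Big)_+ .
$$

*The upper bound is approached by intervals that ignore cell 0.*

*(ii) For logit-normal regression, $\Lambda=0$ whenever $n\ge3/\alpha$.*

*(iii) For beta regression, if coverage is required only for $H=\mathrm{id}$, some interval has $w(C)=0$.*

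For $\alpha=0.01$ and $m=10$, part (i) places $\Lambda$ between $0.71$ and $0.72$. Parts (ii) and (iii) show that this cost needs both the beta family and the unknown shape.

The proof hides probability in a tail, in the manner of Bahadur and Savage (1956). The new point is that this can be done within model (1) while leaving the law of cell 0 exactly unchanged. The factor $e$ also appears in Vovk's (2025) comparison of prediction under independence and under exchangeability.

The lower bound in Proposition 3 uses parameters near the edge of the parameter space. For local scores no such parameters are needed, and general families can be treated. We make two assumptions.

- **A1.** $\Theta\subseteq\mathbb R^d$ is open and connected, the map $(\theta,y)\mapsto F_\theta(y)$ is $C^\infty$ on $\Theta\times(0,1)$, and $f_\theta>0$.
- **A2.** There is no $y\in(0,1)$ at which $F_\theta(y)$ is constant in $\theta$.

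**Proposition 4 (When pooled calibration can help).** *Assume A1–A2 in the setting of Section 3.3, with $m\ge2$.*

*(i) Suppose that the family is neither location–scale nor periodic, and let $S$ be a shape-robust local score. There is a constant $q$ such that*

$$
C^0=\{y:S(y,D_{\rm new},\xi_{\rm new})\le q\}
$$

*has coverage exactly $1-\alpha$ for every absolutely continuous law of the test cell. For all $\theta,\theta'\in\Theta$ and $H\in\mathcal H$,*

$$
\lim_{J\to\infty}\mathbb E|C_J\,\triangle\,C^0|=0,\qquad \lim_{J\to\infty}\mathbb E|C_J|\ge1-(m+1)\alpha .
$$

*If $(m+1)\alpha\le1$, the last constant cannot be increased.*

*(ii) Suppose that the family is location–scale or periodic. Then some local score gives coverage at least $1-\alpha$ for every $J$, every $H$, and all cell parameters, and satisfies $\inf_H\limsup_J\mathbb E|C_J|=0$ when $\theta'=\theta$.*

*(iii) Part (i) applies to the beta and Kumaraswamy families on every nonempty connected open parameter set. It also applies to the beta family with known precision and mean in any open interval.*

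In case (i), a local score can be robust to a common distortion only if it already gives a distribution-free prediction set from the test cell alone. The calibration cells then have no limiting effect. The width bound holds at every parameter value, including under the correct model.

## 5. Discussion

The quantile residual gives beta and logit-normal regression the same conformal algorithm, but their protection against misspecification differs. In the logit-normal family, the maps between cells form a two-dimensional group, and studentization removes its action. In the beta family, they generate a group that approximates every increasing diffeomorphism. For small groups of bounded responses with a common but unknown residual shape, this is a reason to prefer a location–scale model on a transformed scale.

The results have limits. Propositions 2 and 3(i) concern intervals and the variable-precision model. We have not proved a comparable bound for all methods when the precision is constant. Proposition 4 covers known precision and arbitrary sets, but only for local scores with no slack in their limiting coverage. It does not exclude methods that estimate $H$ and the regression jointly from many cells. The exact value of $\Lambda$ between the two bounds in Proposition 3(i) is also left open. None of the results affects marginal validity.

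## Appendix A. Proof of Technical Results

### A.1 Lemmas

**Lemma 1 (A hidden tail).** *Let $a\in(0,1]$ and $\rho\in(0,1)$. There is $b>1$ with $aB(a,b)=\rho$. The CDF $H=F_{a,1}\circ Q_{a,b}$ has a continuous density $h\ge\rho$, satisfies $H(u)\le u$, and*

$$
H(1-e^{-\ell})\le\rho\,(2\ell)^a\qquad\text{for all }\ell>0 .
$$

*Proof.* As $b$ increases from 1 to $\infty$, $aB(a,b)$ decreases continuously from 1 to 0. This gives $b$. With $y=Q_{a,b}(u)$,

$$
h(u)=\frac{f_{a,1}(y)}{f_{a,b}(y)}=\rho\,(1-y)^{1-b}\ge\rho .
$$

Since $h$ is increasing, $H(u)\le u$.

Beta laws increase stochastically in $a$, so $F_{a,b}(y)\ge F_{1,b}(y)\ge1-e^{-by}$. Hence $Q_{a,b}(1-e^{-\ell})\le\ell/b$ and $H(1-e^{-\ell})\le(\ell/b)^a$.

Log-convexity of the gamma function gives $\Gamma(a+b)\le b^a\Gamma(b)$ and $\Gamma(1+a)\ge e^{a\Gamma'(1)}\ge2^{-a}$. Therefore

$$
\rho=\frac{\Gamma(1+a)\Gamma(b)}{\Gamma(a+b)}\ge(2b)^{-a}.
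$$

Thus $b^{-a}\le2^a\rho$, which completes the proof. ∎

The next lemma is a smooth counterpart, on an interval, of the classification of transitive circle groups by Giblin and Markovic (2006). Step 2 follows their construction of a commuting map. Related approximation results occur in control theory (Agrachev and Sarychev, 2022; Cheng et al., 2023), and identity (3) below is known from the theory of identities of vector fields (see Razmyslov, 1994). We need convergence of derivatives, so we give a full proof.

We use the theorem of Nachbin (1949). Give $C^\infty(0,1)$ the topology of locally uniform convergence of all derivatives. A subalgebra containing the constants is dense if it separates points and, for each point, contains a function with nonzero derivative there.

**Lemma 2 (Density).** *Assume A1–A2, and suppose that the family is neither location–scale nor periodic. Then every increasing smooth diffeomorphism $\chi$ of $(0,1)$ is the limit of a sequence in $\mathcal G$, in $C^1$ on compact sets.*

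*Proof.*

*Step 1: a Lie algebra.* Identify vector fields with elements of $C^\infty(0,1)$, and put

$$
[X,Z]=XZ'-X'Z,\qquad \gamma_*Z=(\gamma'Z)\circ\gamma^{-1}.
$$

A *path* is a family $g_s\in\mathcal G$, defined for $s$ near 0 and smooth in $(s,y)$, with $g_0=\mathrm{id}$. Its velocity is $\partial_sg_s|_{s=0}$. Paths can be rescaled, composed, and conjugated, so their velocities form a $\mathcal G$-invariant vector space. Let $\mathfrak h$ be its closure.

If $g_s$ has velocity $X$, then $\partial_s(g_s)_*Z|_{s=0}=-[X,Z]$. Hence

$$
[\mathfrak h,\mathfrak k]\subseteq\mathfrak k\quad\text{for every closed }\mathcal G\text{-invariant subspace }\mathfrak k. \tag{2}
$$

In particular, $\mathfrak h$ is a Lie algebra.

The path $Q_{\theta+se_j}\circ F_\theta$ has velocity $-\partial_{\theta_j}F_\theta/f_\theta$. By A1–A2, at each $y$ one of these velocities is nonzero. The orbits of $\mathcal G$ are therefore open, so $\mathcal G$ is transitive on $(0,1)$.

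*Step 2: an invariant equivalence relation with closed discrete classes has only singleton classes.* Suppose that some class has two points. Then some point has an immediate successor in its class, and some point has an immediate predecessor. By transitivity, every point has both.

The successor map $R$ is then a bijection that commutes with $\mathcal G$ and satisfies $R(y)>y$. Take a path whose velocity is nonzero at $y$. The identity $R(g_s(y))=g_s(R(y))$ shows that $R$ is continuous at $y$. So $R$ is an increasing homeomorphism and the family is periodic, a contradiction.

*Step 3: no line of vector fields is invariant.* Suppose that $E\ne0$ spans one. By transitivity $E$ has no zeros, so we may take $E>0$. The coordinate $\int dy/E(y)$ maps $(0,1)$ onto an open interval, on which $\mathcal G$ acts transitively by increasing affine bijections.

This interval must be $\mathbb R$ or a half-line. On a half-line the endpoint is fixed, and a logarithm turns the maps into translations of $\mathbb R$. In both cases the family is location–scale, a contradiction.

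*Step 4: some Wronskian is nonconstant.* For $\mathbf X=(X_1,X_2,X_3)\in\mathfrak h^3$, let $W=\det(\mathbf X,\mathbf X',\mathbf X'')$. Suppose that all these Wronskians are constant.

First suppose that all are zero. If all brackets vanish, then near each point every $Z\in\mathfrak h$ solves a nonsingular linear first-order equation $[X,Z]=0$. The zero set of $Z$ is thus open and closed, so $\dim\mathfrak h=1$. This contradicts Step 3.

If some bracket is nonzero, transitivity gives near each point a pair with $[X_1,X_2]\ne0$. Then $W(X_1,X_2,Z)=0$ is a nonsingular linear second-order equation for $Z$. The set $\{Z=Z'=0\}$ is open and closed, so $\dim\mathfrak h=2$. Now $[\mathfrak h,\mathfrak h]$ is an invariant line, again contradicting Step 3.

Next suppose that some Wronskian is a nonzero constant. By Cramer's rule, every $Z\in\mathfrak h$ is a constant linear combination of the corresponding $X_1,X_2,X_3$. So $\dim\mathfrak h=3$, and at each $y$ the jet $(Z,Z',Z'')(y)$ determines $Z$ and can be prescribed freely.

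Put $\mathfrak h_y=\{Z\in\mathfrak h:Z(y)=0\}$. The relation $\mathfrak h_y=\mathfrak h_{y'}$ is invariant. The class of $y$ is the common zero set of $\mathfrak h_y$, which is closed. It is discrete because every $\mathfrak h_{y'}$ contains a field with a simple zero at $y'$. By Step 2, the planes $\mathfrak h_y$ are distinct.

Fix $y_0$, and let $K,N\in\mathfrak h$ have jets $(0,1,0)$ and $(0,0,2)$ at $y_0$. Comparing jets gives $[K,N]=N$, that is, $KN'=(1+K')N$. If $N(y_1)=0$ with $y_1\neq y_0$, then $K(y_1)\ne0$ because $\mathfrak h_{y_1}\ne\mathfrak h_{y_0}$. The equation would force $N$ to vanish near $y_1$, and hence everywhere. Thus $N>0$ on $(y_0,1)$.

Bracketing with $N$ raises the order of vanishing at $y_0$, so three such brackets annihilate $\mathfrak h$. In the coordinate $t=\int dy/N(y)$ on $(y_0,1)$, bracketing with $N$ is differentiation. In this coordinate, therefore, $\mathfrak h$ consists of the polynomials of degree at most two.

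Let $t_1\le\infty$ be the limit of $t$ as $y\to1$. Then $\mathfrak h_y$ converges to a plane $\mathfrak k$. This plane consists of the polynomials vanishing at $t_1$ if $t_1<\infty$, and of those of degree at most one otherwise. It is invariant, since $\gamma_*\mathfrak h_y=\mathfrak h_{\gamma(y)}$ and $\gamma(y)\to1$. In the two cases, however, $[1,t-t_1]=1\notin\mathfrak k$ and $[t,t^2]=t^2\notin\mathfrak k$ respectively. This contradicts (2).

*Step 5: $\mathfrak h=C^\infty(0,1)$.* For all vector fields,

$$
\sum_{\rm cyclic}\big[X_1,[[X_2,X_3],Z]\big]=-2\,W(X_1,X_2,X_3)\,Z. \tag{3}
$$

To check this, put $\mathbf G=\mathbf X\times\mathbf X'$. The left side equals

$$
(\mathbf X\cdot\mathbf G)Z''-(\mathbf X'\cdot\mathbf G)Z'+(\mathbf X'\cdot\mathbf G'-\mathbf X\cdot\mathbf G'')Z .
$$

The first two coefficients vanish, while $\mathbf X'\cdot\mathbf G'=-W$ and $\mathbf X\cdot\mathbf G''=W$.

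Let $\mathcal A=\{f\in C^\infty(0,1):f\mathfrak h\subseteq\mathfrak h\}$. This is a closed algebra that contains the constants and is invariant under composition with $\mathcal G$. By (3) and Step 4, it contains a nonconstant function. By transitivity, at each point some member has a nonzero derivative.

The relation of not being separated by $\mathcal A$ is therefore invariant, with closed discrete classes. By Step 2, $\mathcal A$ separates points, and Nachbin's theorem gives $\mathcal A=C^\infty(0,1)$. The fields in $\mathfrak h$ have no common zero, so a partition of unity shows that $\mathfrak h$ contains every compactly supported field. Being closed, it contains all fields.

*Step 6: approximation.* For $t\in[0,1]$, put $\chi_t=(1-t)\,\mathrm{id}+t\chi$ and $X_t=(\chi-\mathrm{id})\circ\chi_t^{-1}$. The pair $(z,v)=(\chi_t(y),\log\chi_t'(y))$ solves

$$
\dot z=X_t(z),\qquad \dot v=X_t'(z). \tag{4}
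$$

Let $I\subset(0,1)$ be compact, and let $I'\subset(0,1)$ be a compact interval whose interior contains every $\chi_t(I)$. Given $\delta>0$, Step 5 provides finitely many paths such that each $X_t$ is within $\delta$ of one of their velocities in $C^1(I')$.

For an integer $M$, set $\gamma_0=\mathrm{id}$ and $\gamma_{k+1}=g^{(k)}_{1/M}\circ\gamma_k$, where $g^{(k)}$ is a path chosen for $X_{k/M}$. While $\gamma_k(y)\in I'$, the pair $(\gamma_k(y),\log\gamma_k'(y))$ follows Euler's scheme for (4), with error at most $\delta/M+c_\delta/M^2$ per step.

By the discrete Gronwall inequality, its distance from the solution is at most $c\delta+c'_\delta/M$, uniformly over $y\in I$, where $c$ depends only on $\chi$ and $I'$. For small $\delta$ and then large $M$, this bound also keeps the iterates in $I'$, by induction. Hence $\gamma_M\in\mathcal G$ can be made arbitrarily close to $\chi$ in $C^1(I)$. ∎

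**Lemma 3 (Beta and Kumaraswamy families).** *A family containing three distinct beta laws of the same precision is neither location–scale nor periodic. The same holds for the Kumaraswamy family $F(y)=1-(1-y^a)^b$ on any nonempty open parameter set.*

*Proof.* It suffices to find a commutator in $\mathcal G$ whose set of fixed points is nonempty and compact. In a location–scale family, commutators are translations on the transformed scale, so this is impossible. In a periodic family, the fixed set is invariant under $R$ and $R^k(y)\to1$, so it is again impossible.

Let the beta laws have parameters $\theta_i=(a_i,b_i)$, with $a_0<a_1<a_2$ and $b_i=\phi-a_i$. The function

$$
c(a)=\log\{aB(a,\phi-a)\}=\log\Gamma(a+1)+\log\Gamma(\phi-a)-\log\Gamma(\phi)
$$

is strictly convex, and $\log F_{\theta_i}(y)=a_i\log y-c(a_i)+o(1)$ as $y\to0$.

In the coordinate $\log y$, the map $\gamma_i=Q_{\theta_i}\circ F_{\theta_0}$, $i=1,2$, is therefore affine up to $o(1)$ as $y\to0$. The affine map has slope $a_0/a_i<1$ and fixed point $\{c(a_i)-c(a_0)\}/(a_i-a_0)$. The two fixed points differ by strict convexity, so the two affine maps do not commute. The same holds as $y\to1$ in the coordinate $\log(1-y)$, with $b_i$ in place of $a_i$ and slopes $b_0/b_i>1$.

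These affine approximations respect composition. Hence $\kappa=\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}$ acts at the two ends as translations by nonzero amounts $\tau_0$ and $\tau_1$. For the commutator $\gamma_1\kappa\gamma_1^{-1}\kappa^{-1}$, the amounts are $(a_0/a_1-1)\tau_0$ and $(b_0/b_1-1)\tau_1$.

For one of these two commutators, say $\gamma$, the two amounts have the same sign. Then $\gamma(y)-y$ has strictly opposite signs near 0 and near 1, so the fixed set of $\gamma$ is nonempty and compact.

For the Kumaraswamy family, let $\gamma_1$ change $a$ to $a'>a$, and let $\gamma_2$ change $b$ to $b'<b$. At 0, $\gamma_1$ has slope $a/a'<1$ and $\gamma_2$ is a nonzero translation. At 1, $\gamma_1$ is a nonzero translation and $\gamma_2$ has slope $b/b'>1$. The argument then applies with conjugation by $\gamma_1\gamma_2$. ∎

### A.2 Proof of Proposition 1

Put $t(y)=(\log y,\log(1-y))$ and $\tau_j=\mathbb E\{t(Y)\mid X=j\}$. The parameter $\zeta=(\theta_0,\theta_1)$ ranges over the positive vectors of a linear space $L\subseteq\mathbb R^4$. This space has dimension 3 for constant precision and 4 for variable precision. Up to a constant, the population log-likelihood is

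$$
\sum_j\pi_j\{\theta_j\cdot\tau_j-\log B(\theta_j)\}.
$$

In all the examples below, $\tau_j$ is finite. By Jensen's inequality it lies in the interior of the convex support of $t$. The criterion is then strictly concave with compact superlevel sets (Barndorff-Nielsen, 1978, Chapter 9). Its maximizer $\zeta^*=(\theta_0^*,\theta_1^*)$ is smooth in $(\pi,\tau)$ by the implicit function theorem. The maximum likelihood estimate therefore converges to $\zeta^*$, with or without the new observation, and the fitted CDFs converge uniformly.

For $v\in(0,1/2)$, define

$$
\omega_j=F_{\theta_j}\circ Q_{\theta_j^*},\qquad I_j(v)=[\omega_j(v),\omega_j(1-v)],\qquad c_j(v)=\int_{I_j(v)}h .
$$

Here $c_j(v)$ is the coverage in cell $j$ of the set $\{y:v\le F_{\theta^*_j}(y)\le1-v\}$. It decreases strictly and continuously from 1 to 0. Consistency of the empirical quantile shows that the limiting conditional coverage is $c_j(v^*)$, where

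$$
\pi_0c_0(v^*)+\pi_1c_1(v^*)=1-\alpha. \tag{5}
$$

**Part (i).** Consider the densities $h$ for which $h-1$ is smooth, compactly supported, and less than $\varepsilon$ in absolute value. If the claim fails, (5) gives $c_0(v^*)=c_1(v^*)=1-\alpha$ for all of them.

Let $s_j=t\circ Q_{\theta_j}-\int_0^1t\circ Q_{\theta_j}$, and let $V_j$ be the two-dimensional span of its coordinates. Let $V$ be spanned by $V_0$, $V_1$, and the constants. Adding to $h$ a small multiple of a function $k\in C_c^\infty(0,1)$ orthogonal to $V$ leaves $\zeta^*$ unchanged. We also use a fact from linear algebra. If a locally integrable function lies outside a finite-dimensional space of such functions, then some $k\in C_c^\infty$ is orthogonal to the space but not to the function.

*The intervals agree.* Fix $h$, and write $I_j=I_j(v^*)$. If $I_0\ne I_1$, then $\mathbf 1_{I_1}\notin V+\mathbb R\mathbf 1_{I_0}$, because the members of $V$ are continuous. We can then perturb $h$ so that $\zeta^*$ and $c_0(v^*)$ stay fixed while $c_1(v^*)$ changes. For the perturbed density no threshold gives coverage $1-\alpha$ in both cells, a contradiction. So $I_0=I_1$.

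*The maps $\omega_j$ agree.* Now perturb by multiples of a function $k$ orthogonal to $V$ but not to $\mathbf 1_{I_0}$. The maps $\omega_j$ stay fixed, while $v^*$ moves continuously over a nondegenerate interval. By the previous paragraph, $\omega_0=\omega_1$ on that interval. Both maps are real analytic, so they agree on $(0,1)$. Taking the logarithm of the derivative of $\omega_j^{-1}=F_{\theta_j^*}\circ Q_{\theta_j}$ gives

$$
\zeta^*-\zeta\in L_0:=\{\eta\in L:\eta_0\cdot s_0=\eta_1\cdot s_1\}. \tag{6}
$$

*A dimension count.* Give $L$ the inner product $\langle\eta,\delta\rangle=\sum_j\pi_j\int(\eta_j\cdot s_j)(\delta_j\cdot s_j)$. Let $k\in C_c^\infty$ have integral zero. Differentiating the likelihood equations along $h=1+rk$ at $r=0$ gives

$$
\langle\eta,\dot\zeta^*\rangle=\int(\pi_0\,\eta_0\cdot s_0+\pi_1\,\eta_1\cdot s_1)\,k,\qquad\eta\in L .
$$

By (6), $\dot\zeta^*\in L_0$. If $\eta$ lies in the orthogonal complement $L_0^\perp$ within $L$, the right side thus vanishes for all such $k$. Since the $s_j$ have mean zero, this gives $\pi_0\,\eta_0\cdot s_0=-\pi_1\,\eta_1\cdot s_1$.

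The map $\eta\mapsto\eta_0\cdot s_0$ therefore embeds each of $L_0$ and $L_0^\perp$ in $V_0\cap V_1$. As $\dim L\ge3$, one of these two spaces has dimension at least two. Hence $V_0=V_1$.

With $\gamma=Q_{\theta_1}\circ F_{\theta_0}$, it follows that $\log\gamma(y)=d_0+d_1\log y+d_2\log(1-y)$ for some constants. Letting $y\to1$ gives $d_2=d_0=0$, so $\gamma(y)=y^{d_1}$. By symmetry, $1-\gamma(y)=(1-y)^{d}$ for some $d$. Comparing the two expressions near 1 gives $d=1$. Thus $\gamma=\mathrm{id}$, which contradicts $\theta_0\ne\theta_1$.

**Part (ii).** Take $\rho=1-\varepsilon/2$, and let $b$ and $H$ be as in Lemma 1. Put $\theta_0=(a,b)$ and $\theta_1=(1,1)$. Since $h\ge\rho$, the distance from $H$ to the uniform law is at most $\varepsilon/2$.

Cell 0 has CDF $F_{a,1}$, so it is fitted exactly and $c_0(v)=1-2v$. By (5),

$$
v^*\ge v_{\min}:=\frac12\Big(1-\frac{1-\alpha}{\pi_0}\Big)>0 .
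$$

Cell 1 has CDF $H$. As $H(u)\le u$, we have $\mathbb E(-\log Y)\le1$ there. The mean of $-\log(1-Y)$ is finite, because $1-F_{a,b}(y)$ is bounded below by a positive multiple of $(1-y)^b$. By Lemma 1, this mean is at least $\ell\{1-\rho(2\ell)^a\}$ for every $\ell$. It therefore tends to infinity as $a\to0$.

Write $\theta_1^*=(a^*,b^*)$ and $\eta=b^*/(a^*+b^*)$, and let $\psi$ be the digamma function. The first likelihood equation gives

$$
1\ge\psi(a^*+b^*)-\psi(a^*)\ge\frac1{a^*}-\frac1{a^*+b^*}=\frac{\eta}{a^*}.
$$

Hence $a^*\ge\eta$ and $b^*\ge\eta^2$. The second equation, together with $\log x-1/x\le\psi(x)\le\log x$, gives

$$
\mathbb E\{-\log(1-Y)\}=\psi(a^*+b^*)-\psi(b^*)\le\log(1/\eta)+\eta^{-2}.
$$

So $\eta\to0$ as $a\to0$.

By Markov's inequality, $F_{\theta_1^*}(y)\le\eta/(1-y)$. A covered response must therefore satisfy $1-Y\le\eta/v_{\min}$. Since $h\ge\rho$, this event has probability at most $1-\rho+\eta/v_{\min}$, which is less than $\varepsilon$ for small $a$. ∎

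### A.3 Proof of Proposition 2

Put $\kappa=(2\ell)^a\ge1$ and $\rho=m/\{(m+1)\kappa\}$. Take $b$ and $H$ from Lemma 1. Let $P$ be the correct model in the statement, and let $P'$ be model (1) with distortion $H$ and cell parameters $(a,b)$ and $\theta_1$.

Cell 0 has the same law under $P$ and $P'$, since $H\circ F_{a,b}=F_{a,1}$. In cell 1, the density under $P'$ is at least $\rho f_{\theta_1}$. Every event $A$ determined by the data and the randomization therefore satisfies

$$
P'(A)\ge\rho^mP(A).
$$

Let $z_0=Q_{\theta_1}(1/2)$ and $z_1=Q_{\theta_1}(1-e^{-\ell})$. Lemma 1 and $m\ge2$ give

$$
P'(Y_{\rm new}\le z_0)\ge\frac\rho2\ge\frac1{(m+1)\kappa},\qquad
P'(Y_{\rm new}\ge z_1)\ge1-\rho\kappa=\frac1{m+1}.
$$

Let $A=\{C\not\supseteq[z_0,z_1]\}$. On $A$, the interval $C$ misses all of $(0,z_0]$ or all of $[z_1,1)$. Validity under $P'$ and the independence of the new response yield

$$
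\alpha\ge P'(Y_{\rm new}\notin C)\ge\frac{\rho^mP(A)}{(m+1)\kappa}=\frac{\beta_m}{\kappa^{m+1}}\,P(A).
$$

This is the stated bound. ∎

### A.4 Proof of Proposition 3

**Part (i).** In Proposition 2, let $a\to0$ and then $\ell\to\infty$. For every $\theta_1$, this gives

$$
\sup_{\theta_0}\mathbb E|C|\ge\{1-Q_{\theta_1}(1/2)\}\,(1-\alpha/\beta_m)_+ .
$$

The median tends to $\mu$ as $\phi\to\infty$. Letting $\mu\to0$ proves the lower bound.

For the upper bound, partition $(0,1)$ by a uniformly shifted grid of mesh $\delta$, and put $\lambda=\min(1,\alpha/\beta_m^*)$. If all $m$ responses of cell 1 fall in one bin, report that bin with probability $\lambda$. In all other cases, report $(0,1)$.

Given the grid, let $p_k$ be the bin probabilities under an arbitrary law. The miscoverage is $\lambda\sum_kp_k^m(1-p_k)$. The function $p^{m-1}(1-p)$ increases on $[0,1/2]$. If every $p_k\le1/2$, the sum is thus at most $2^{-m}\le\beta_m^*$. If one bin has probability $p>1/2$, each other bin has probability at most $1-p$, and the sum is at most

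$$
p^m(1-p)+p(1-p)^m\le\beta_m^*.
$$

The interval is therefore valid for every law. As $\phi\to\infty$, the responses share a bin with probability tending to one. Hence $w(C)\le1-\lambda+\delta$, and $\delta$ is arbitrary.

**Part (ii).** Work on the logit scale. Split cell 0 into $J=\lfloor n/3\rfloor$ triples, and give a triple $(T_1,T_2,T_3)$ the score $|T_3-T_1|/|T_2-T_1|$. Form a test triple from two responses of cell 1 and the new response.

The score is affine invariant, so these $J+1$ scores are i.i.d. for all $\theta_0,\theta_1,H$. The conformal interval $T_1\pm\widehat q_J|T_2-T_1|$, mapped back to $(0,1)$, is therefore shape-robust.

Since $J+1\ge1/\alpha$, the threshold $\widehat q_J$ is finite, and its law does not depend on $\theta_0$. The width on the original scale is at most $\min(1,\widehat q_J|T_2-T_1|/2)$. Its mean tends to zero as $\phi\to\infty$, by dominated convergence.

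**Part (iii).** The logit of a beta variable has a log-concave density $g$. If $\sigma$ is its standard deviation, then $\sigma\sup g\le1$ (Lovász and Vempala, 2007, Lemma 5.5). For three independent logits and $K=3/\alpha$, conditioning on $T_1$ and $T_3$ gives

$$
\Pr(|T_3-T_1|>K|T_2-T_1|)\le\frac{2\sup g}{K}\,\mathbb E|T_3-T_1|\le\frac{2\sqrt2}{K}<\alpha .
$$

So $T_1\pm K|T_2-T_1|$, mapped back to $(0,1)$, is valid for every beta law. Its expected width tends to zero as $\phi\to\infty$ with $\mu$ fixed. ∎

### A.5 Proof of Proposition 4

**Part (i).** For an absolutely continuous CDF $P$, let $G_P$ be the CDF of the score in a cell with law $P$. The level sets of $S$ are Lebesgue null, so $G_P$ is continuous.

*The limiting threshold is invariant.* For $P\in\mathcal H$, the set $\{t:G_P(t)=1-\alpha\}$ is a compact interval $[q(P),\bar q(P)]$. If the calibration cells have law $P$, the distance from $\widehat q_J$ to this interval tends to zero in probability. The set $\{q(P)\le S\le\bar q(P)\}$ is null under $P$, and hence Lebesgue null. Consequently, for any absolutely continuous $(Y,D,\xi)$ independent of the calibration cells,

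$$
\Pr\big[\mathbf 1\{S(Y,D,\xi)\le\widehat q_J\}\ne\mathbf 1\{S(Y,D,\xi)\le q(P)\}\big]\to0. \tag{7}
$$

Given $P\in\mathcal H$ and $\theta,\theta'$, take $H=P\circ Q_\theta$. The calibration cells then have CDF $P$, and the test cell has CDF $P'=P\circ Q_\theta\circ F_{\theta'}$. By (7) and shape-robustness, $G_{P'}(q(P))\ge1-\alpha$, so $q(P')\le q(P)$. Exchanging $\theta$ and $\theta'$, with the same $H$, gives equality. Iterating,

$$
q(P\circ\gamma)=q(P)\qquad\text{for all }P\in\mathcal H,\ \gamma\in\mathcal G .
$$

*The threshold is distribution-free.* Put $q=q(\mathrm{id})$. Each $\gamma\in\mathcal G$ is itself a CDF in $\mathcal H$, and we have shown that $G_\gamma(q)=1-\alpha$.

By Lemma 2 and Scheffé's lemma, every smooth positive density is an $L^1$ limit of densities $\gamma'$ with $\gamma\in\mathcal G$. Smooth positive densities are dense in $L^1$ among all densities, and $P\mapsto G_P(q)$ is $(m+1)$-Lipschitz in total variation. Hence

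$$
G_P(q)=1-\alpha\quad\text{for every absolutely continuous }P. \tag{8}
$$

The set $\{q\le S\le\bar q(\mathrm{id})\}$ is Lebesgue null, whereas $\{q-\delta<S\le q\}$ has positive measure for every $\delta>0$. Together with (8), this gives $q(P)=q$ for all $P\in\mathcal H$. Applying (7) with $Y$ uniform and independent of $D=D_{\rm new}$ now gives $\mathbb E|C_J\triangle C^0|\to0$.

*The width.* Let $r(y,D)=\Pr_\xi\{S(y,D,\xi)>q\}$. The order statistics are complete for the family of all absolutely continuous laws on an interval (Lehmann and Romano, 2005, Section 4.3). By (8), the average of $r$ over the $(m+1)!$ permutations of its arguments therefore equals $\alpha$ almost everywhere.

Since $r\ge0$, its average over the $m!$ permutations of $D$ is at most $(m+1)\alpha$ almost everywhere. The training responses are i.i.d., so

$$
\mathbb E|C^0|=1-\int_0^1\mathbb E\,r(y,D_{\rm new})\,dy\ge1-(m+1)\alpha .
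$$

*Sharpness.* Rank the $m+1$ values $(y,D)$ by increasing distance from their mean, and let $S$ be the rank of $y$ plus $\xi$. This score is uniform on $(1,m+2)$ under every absolutely continuous law, so it is shape-robust.

As the law of the test cell concentrates at a point, every other fixed $y$ receives the top rank with probability tending to one. If $(m+1)\alpha\le1$, a value of top rank is excluded with probability $(m+1)\alpha$. The expected width therefore tends to $1-(m+1)\alpha$.

**Part (ii).** A score that is unchanged when an element of $\mathcal G$ is applied to all the responses has the same law in every cell. By exchangeability, it gives coverage at least $1-\alpha$ for every $J$. When $\theta'=\theta$, the common law of the cells can be made any member of $\mathcal H$ by the choice of $H$.

For a location–scale family, use the score $|T(y)-T(y_1)|/|T(y_2)-T(y_1)|$. Take $T(Y)\sim N(0,s^2)$. The limiting threshold is finite and free of $s$, so the limiting expected width tends to zero with $s$.

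For a periodic family, put $I(y_1)=(R^{-1}(y_1),R(y_1))$ and use the score $\mathbf 1\{y\notin I(y_1)\}+\xi$. Take a law with mass at least $1-\delta$ on $(z,R(z))$, where $2\delta<\alpha$. Then $\Pr\{Y\notin I(Y_1)\}<\alpha$, so $\widehat q_J<1$ with probability tending to one. On this event $C_J\subseteq I(Y_1)$. Hence

$$
\limsup_{J\to\infty}\mathbb E|C_J|\le R(R(z))+\delta,
$$

which tends to zero as $z,\delta\to0$.

**Part (iii).** These families satisfy A1. They satisfy A2 because the beta CDF is strictly monotone in $\mu$ at fixed $\phi$, and the Kumaraswamy CDF is strictly monotone in $b$. Lemma 3 completes the proof. ∎
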